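\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{No Reason to Lie About Your Address: Strategyproof Fair Facility Location with $O(k)$ Centers in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung, Kannan, and Lutz call a placement of facilities $\alpha$-fair if each of $n$ residents has a facility within $\alpha$ times the radius of the smallest ball around her that holds $n/k$ people. When residents report their own locations, a fair algorithm may reward them for lying. We ask whether fairness can be reconciled with strategyproofness, without payments, using a number of facilities proportional to $k$.

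We show that it can, in Euclidean space of any fixed dimension $d$ with facilities allowed at arbitrary points. For every $\varepsilon>0$ we give a randomized mechanism under which no resident can lower her expected travel distance by misreporting. In every outcome it opens at most $C(d,\varepsilon)\,k$ facilities, is $(1+\varepsilon)$-fair, and is $(1+\varepsilon)$-proportional for groups of size $n/k$. The constant $C(d,\varepsilon)$ is large, but it depends on neither the number of residents nor the spread of their locations. Percentile mechanisms, by contrast, need $k^d$ facilities for any finite $\alpha$.
\end{abstract}

\section{Introduction}

A county that is deciding where to put its clinics has to know where they are wanted. Much of that information comes from the people who will use them. A resident may prefer a site near her home, her job, or her parents, and the planner usually cannot check her answer. If she can pull a clinic closer by giving a false answer, then a placement that is fair to the reported population may be unfair to the real one.

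Jung, Kannan, and Lutz~\cite{JKL} proposed a standard of fairness that adapts to population density. For $n$ residents and a parameter $k$, the \emph{neighborhood radius} $NR(i)$ is the radius of the smallest ball around resident $i$ that holds at least $n/k$ residents. A set of centers is \emph{$\alpha$-fair} if each $i$ has a center within $\alpha\cdot NR(i)$. They showed that a greedy algorithm, found earlier for density nets~\cite{CDG}, is 2-fair with $k$ centers. Later work combined this guarantee with clustering objectives~\cite{MV,EFHSW} and related it to proportional fairness for groups~\cite{CFLM,KP}. The algorithms in these papers take the locations as given.

What can be promised when the locations must be elicited? Strategyproof location of several facilities is notoriously restrictive; see~\cite{PT} and the survey~\cite{Survey}. For example, with three or more facilities, no deterministic anonymous strategyproof mechanism approximates total travel distance within any bounded factor, even on a line~\cite{FT}. Two standard families of strategyproof mechanisms work for any number of facilities in any dimension. One places centers at the reports of randomly chosen residents. The other places them at fixed percentiles of each coordinate~\cite{Moulin,SBS}. To guarantee any finite $\alpha$, the first needs more than $n-n/k$ centers and the second needs $k^d$.

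This leads to the following problem.
\begin{description}
\item[Strategyproof Fair Centers:] Choose $O(k)$ centers from the reports of $n$ residents in $\R^d$, so that the centers are always $\alpha$-fair and no resident ever benefits in expectation from a false report.
\end{description}

We solve it for every fixed $d$ and every $\alpha>1$, with centers allowed at arbitrary (Steiner) points. Specifically, we prove the following.
\begin{itemize}
\item There is an anonymous randomized mechanism, strategyproof in expectation, that always opens at most $C(d,\varepsilon)\,k$ centers and is always $(1+\varepsilon)$-fair (Theorem~\ref{thm:main}).
\item With a larger constant, it also ensures that no $n/k$ residents can find a site that is better for each of them by a factor of more than $1+\varepsilon$ (Corollary~\ref{cor:core}).
\item Percentile mechanisms need $k^d$ centers (Proposition~\ref{prop:percentile}). For $d\ge2$ and small $\varepsilon$, a constant factor more than $k$ centers is needed even if incentives are ignored (Proposition~\ref{prop:heptagon}).
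\end{itemize}
So in fixed dimension, strategyproofness does not change the order of the number of centers that fairness requires. We know of no earlier strategyproof mechanism that guarantees a finite $\alpha$ with $O(k)$ centers in the plane. We do not obtain a mechanism with exactly $k$ centers, and our constant is far too large for practical use.

\section{Defining Strategyproof Fairness}

A \emph{profile} is a list $P=(p_1,\dots,p_n)$ of points of $\R^d$, with repetitions allowed. We write $|x-y|$ for Euclidean distance, $B(x,r)$ for the closed ball of radius $r$ around $x$, and $\dist(x,S)$ for the distance from $x$ to a finite set $S$. The neighborhood radius $NR(i)$ is the least $r$ for which $B(p_i,r)$ contains at least $n/k$ entries of $P$. A set $S$ is \emph{$\alpha$-fair} if $\dist(p_i,S)\le\alpha\cdot NR(i)$ for all $i$. Following~\cite{CFLM}, it is \emph{$\alpha$-proportional} if, for every $y\in\R^d$, fewer than $n/k$ residents $i$ satisfy $\alpha|p_i-y|<\dist(p_i,S)$.

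A \emph{mechanism} $\mathcal M$ maps each profile to a random finite subset of $\R^d$. It is \emph{anonymous} if permuting the profile does not change the distribution of this set. It is \emph{strategyproof} (in expectation) if
\[
\E\,\dist(p_i,\mathcal M(P))\le \E\,\dist(p_i,\mathcal M(P'))
\]
whenever $P'$ differs from $P$ only in its $i$th entry. There are no payments, and every resident may use whichever center she likes.

The first two examples show that neither property comes for free with the other.

\begin{example}[The greedy algorithm]
For $k=1$, the algorithm of~\cite{JKL} opens the report with the smallest neighborhood radius. On the profile $(0,2,4,5)$ in $\R$ it opens $2$. If the resident at $5$ reports $8$, it opens $4$, and her travel distance drops from $3$ to $1$.
\end{example}

\begin{example}[Random residents]\label{ex:sample}
Opening the reports of $K$ uniformly chosen residents is strategyproof. Suppose, however, that $n/k$ residents live at each of $k$ points, so that all neighborhood radii are zero. Unless $K>n-n/k$, some point is missed with positive probability. Thus no finite $\alpha$ is achieved, even in expectation.
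\end{example}

As a warm-up, we give a deterministic mechanism that has both properties when the range of scales is bounded.

\begin{example}[A bounded grid]\label{ex:grid}
Suppose that all locations and reports lie in $\{0,\dots,\Phi\}^d$, where $\Phi$ is a power of two. For each $s\in\{1,2,4,\dots,\Phi\}$, open every $y\in s\Z^d$ for which $B(y,3\sqrt d\,s)$ contains at least $n/k$ reports. This opens at most $(6\sqrt d+1)^d\,k\,(1+\log_2\Phi)$ centers.

If $B(p_i,2D)$ contains $n/k$ reports, then there is a center within $D$ of $p_i$. To see this, take the largest allowed $s$ with $\sqrt d\,s/2\le D$, or $s=1$ if there is none. The point $y\in s\Z^d$ nearest to $p_i$ is within $D$ of $p_i$. Its ball contains everybody if $s=\Phi$, and contains $B(p_i,2D)$ otherwise. In particular, each resident has a center within $NR(i)/2$.

Now suppose that a lie by $i$ opens a new point $y$. The ball responsible must exclude $p_i$, so its radius is less than $D=|y-p_i|$. Then $B(p_i,2D)$ contains both that ball and $p_i$, so it holds $n/k$ reports when $i$ is truthful. She therefore already had a center within $D$.
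\end{example}

The logarithm in Example~\ref{ex:grid} arises because a tight crowd is surrounded by centers at every scale. If we delete those centers, a resident outside a nearly complete crowd can gain by pretending to join it. We will make that gain small by randomizing the size that a crowd must reach, and then outweigh it by adding the mechanism of Example~\ref{ex:sample}.

Combining an insensitive mechanism with one that punishes lies is an idea of Nissim, Smorodinsky, and Tennenholtz~\cite{NST}. The obstacle here is that the available punishment has no positive lower bound. It vanishes for small lies, and also for residents who are almost certain to be well served. Since fairness must hold in every outcome, such residents cannot be avoided. We have to show that the gain vanishes at least as fast in both situations.

\section{Theoretical Results}

This section proves our main theorem and then gives two lower bounds.

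\begin{theorem}\label{thm:main}
For every $d\ge1$ and $\varepsilon\in(0,1]$ there is a constant $C=C(d,\varepsilon)$ with the following property. For all positive integers $n$ and $k$, there is an anonymous strategyproof mechanism in $\R^d$ whose output $S$ always satisfies:
\begin{enumerate}
\item[(a)] $|S|\le Ck$;
\item[(b)] $\dist(q,S)\le(1+\varepsilon)\rho$ for every ball $B(q,\rho)$ that contains at least $n/k$ reports.
\end{enumerate}
In particular, $S$ is always $(1+\varepsilon)$-fair.
\end{theorem}

\subsection{A Mechanism with Few Centers}

The mechanism, \textsc{QuorumCenters}, has two integer parameters, $1\le m\le n/2$ and $1\le K\le n-1$. Put
\[
A=100\sqrt d,\qquad M=(2A+1)^d.
\]
We use three independent sources of randomness, none of which depends on the reports.

\paragraph{The sample.} This is a uniformly random set of $K$ residents.

\paragraph{The quorums.} For $t\ge0$ let $\varphi(t)=\min\{1,\max\{0,(t-m)/m\}\}$, and for $t\ge1$ let $\tau(t)=1-(1-\varphi(t))^{1/t}$. Each resident $j$ receives an independent uniform number $u_j\in(0,1)$. A nonempty set $T$ of residents is a \emph{quorum} if $\min_{j\in T}u_j\le\tau(|T|)$.

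On $[0,2m)$ the function $-\log(1-\varphi(t))$ is convex and vanishes at $0$, so its ratio to $t$ is nondecreasing. Hence $\tau$ is nondecreasing, and quorums have the following properties.
\begin{itemize}
\item Every superset of a quorum is a quorum.
\item A set $T$ is a quorum with probability $\varphi(|T|)$. It never is if $|T|\le m$, and it always is if $|T|\ge2m$.
\item Whether $T$ is a quorum depends only on the numbers $u_j$ with $j\in T$.
\end{itemize}
A region \emph{holds a quorum} if the residents whose reports lie in it form one.

\paragraph{The lattices.} A \emph{scale} is a number $2^t$ with $t\in\Z$. We use nested, randomly shifted grids, a standard device in geometric approximation~\cite{Arora}. For each scale $r$, the set $\Lambda_r$ is a translate of $(r/A)\Z^d$. The translate $\Lambda_1$ is uniformly random. For $r\ge1$, the set $\Lambda_{2r}$ is chosen uniformly from the $2^d$ translates contained in $\Lambda_r$. For $r<1$, the set $\Lambda_r$ is the translate that contains $\Lambda_1$. Thus $\Lambda_{2r}\subset\Lambda_r$, each $\Lambda_r$ is uniformly distributed, and every point of $\R^d$ is within $r/200$ of $\Lambda_r$.

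A \emph{site} is a pair $(y,r)$ with $r$ a scale and $y\in\Lambda_r$. Its \emph{ball} is $B(y,r)$. Each point lies in the balls of at most $M$ sites of any one scale. The \emph{enlargement} of a site $(z,r')$ to a scale $r>r'$ is the site $(y,r)$ with $y$ nearest to $z$. Its ball contains $B(z,r')$.

\paragraph{The centers.} A site is \emph{backed} if its ball holds a quorum. A site $(y,r)$ is \emph{vetoed} by each backed site $(z,r/64)$ with $|z-y|\le2r$. A site \emph{survives} if it is backed and not vetoed. Let $F$ consist of
\begin{enumerate}
\item every point $y$ such that some site $(y,r)$ survives, and
\item every point $y$ such that the single point $\{y\}$ holds a quorum.
\end{enumerate}
\textsc{QuorumCenters} opens the points of $F$ and the reports of the sampled residents.

\begin{lemma}\label{lem:reach}
If $(y,r)$ is backed, then $\dist(y,F)\le3r$. If any ball $B(q,\rho)$ holds a quorum, then $\dist(q,F)\le7\rho$.
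\end{lemma}
\begin{proof}
Start at $(y,r)$, and move to a vetoing site for as long as there is one. The center travels at most $2r(1+1/64+1/64^2+\cdots)<3r$. If the process stops, it does so at a surviving site. Otherwise the balls shrink to a point $z$, and eventually they contain no reports other than those at $z$. Then $\{z\}$ holds a quorum, so $z\in F$.

The second statement is immediate for $\rho=0$. For $\rho>0$, take the scale $r\in[1.01\rho,2.02\rho)$ and the point $y\in\Lambda_r$ nearest to $q$. Since $\rho+r/200\le r$, the site $(y,r)$ is backed. Hence $\dist(q,F)\le3.005r\le7\rho$.
\end{proof}

\begin{lemma}\label{lem:count}
In every outcome, $|F|\le(6M+1)n/m$.
\end{lemma}
\begin{proof}
Suppose that a report lies in the balls of two surviving sites $(y,r)$ and $(z,r')$ with $r'\le r/64$. Then $(z,r')$, or its enlargement to scale $r/64$, vetoes $(y,r)$, a contradiction. So the surviving sites whose balls contain a given report have at most six different scales, and there are at most $6M$ of them. Each surviving site has more than $m$ reports in its ball, so at most $6Mn/m$ sites survive. At most $n/m$ single points hold quorums.
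\end{proof}

Although there are infinitely many scales, only $O(n^2)$ of them need to be examined. The reports in the ball of a surviving site of scale $r$ have diameter in $(r/128,2r]$, since otherwise a site of scale $r/64$ containing all of them would veto it.

\subsection{Strategyproofness}

Fix a profile $P$, a resident $i$ with location $\theta=p_i$, and a false report $x$ at distance $\delta=|x-\theta|>0$ from $\theta$. Let $P'$ be the profile in which she reports $x$. Let $F$ and $F'$ be the sets constructed from $P$ and $P'$ using the same quorums and lattices.

Let $g$ be the distance from $\theta$ to the nearest report among $K$ uniformly chosen residents other than $i$, chosen independently of the quorums and lattices. Define
\[
f=\dist(\theta,F),\qquad c=\min\{g,f\},\qquad c'=\min\{g,\dist(\theta,F')\},\qquad G=\max\{0,c-c'\}.
\]
Conditional on $i$ not being sampled, $c$ and $c'$ are her costs for the truth and the lie, and $G$ is her gain.

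We compare the gain and the punishment to the same quantity. Let $v(\rho)$ be the probability that $B(\theta,\rho)$ does not hold a quorum in $P$, let $w(\rho)=\Pr[g>\rho]$, and put
\[
J=\int_0^\delta v(\rho)\,w(\rho)\,d\rho .
\]
Both $v$ and $w$ are nonincreasing. So for every $a\ge1$,
\begin{equation}\label{eq:rescale}
\delta\, v(\delta/a)\,w(\delta/a)\le\int_0^\delta v(\rho/a)\,w(\rho/a)\,d\rho\le aJ .
\end{equation}

The first lemma bounds the punishment from below.

\begin{lemma}\label{lem:loss}
$\E\min\{\delta,c\}\ge J/(10A)$.
\end{lemma}
\begin{proof}
Fix $\rho>0$, and suppose that $B(\theta,5A\rho)$ does not hold a quorum in $P$. Then any point of $F$ within $\rho$ of $\theta$ comes from a site of scale greater than $4A\rho$. It therefore lies in $\Lambda_r$, where $r$ is the least scale greater than $4A\rho$. This lattice has spacing greater than $4\rho$ and is independent of the quorums. Looking at first coordinates alone, it meets $B(\theta,\rho)$ with probability at most $1/2$. Hence $\Pr[f>\rho]\ge v(5A\rho)/2$, and
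\[
\E\min\{\delta,c\}=\int_0^\delta w(\rho)\Pr[f>\rho]\,d\rho
\ge\frac12\int_0^{\delta/(5A)}w(5A\rho)\,v(5A\rho)\,d\rho=\frac{J}{10A}.\qedhere
\]
\end{proof}

Next we describe the ways in which a lie can help. Call a site \emph{new} if it is backed in $P'$ but not in $P$. The ball of a new site contains $x$ and does not contain $\theta$. Call a scale $r$ \emph{crowded} if more than $m$ entries of $P$ have distance from $\theta$ in the interval $[r/2,17r)$. Whether a scale is crowded is not random.

\begin{lemma}\label{lem:witness}
If $G>0$, then there is a new site $(z,r)$ with the following properties, where $\eta=|\theta-z|-r\in(0,\delta]$.
\begin{enumerate}
\item[(i)] $G\le8r$.
\item[(ii)] $B(\theta,\eta/30)$ does not hold a quorum in $P$.
\item[(iii)] If $r\le\delta/4$, then $\eta\ge\delta/2$ and $g>\delta/2$.
\item[(iv)] If $r>\delta/4$, then $r$ is crowded and $g\ge r$.
\end{enumerate}
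\end{lemma}
\begin{proof}
Since $c'<c$, there is a point $y\in F'\setminus F$ with $|y-\theta|=c'<c\le f$.

\emph{Step 1: some new site of scale at most $c$ has $y$ in its ball.}
Suppose first that $\{y\}$ holds a quorum in $P'$. It does not in $P$, because $y\notin F$. So every site of sufficiently small scale whose ball contains $y$ is new.

Otherwise some site $(y,s)$ survives in $P'$. We claim that it is new. If it is not, then it is backed in $P$, and it is vetoed in $P$ because $y\notin F$. Call a site $(z,s')$ \emph{close} if it is backed in $P$ and either vetoes $(y,s)$ in $P$ or satisfies $s'<s/64$ and $|z-y|\le s$. At least one close site exists.

A close site $(z,s')$ cannot be backed in $P'$, since then it or its enlargement would veto $(y,s)$ in $P'$. So its ball contains $\theta$. Lemma~\ref{lem:reach} now gives $f\le4s'$, and therefore $|y-z|<5s'$. As $8s'\le s$ and the lattices are nested, $(y,8s')$ is a site. Its ball contains $B(z,s')$, so it is backed in $P$. Since $y\notin F$, it is vetoed in $P$ by a site of scale $s'/8$ whose center is within $16s'\le s$ of $y$. That site is close as well. Thus there are close sites of arbitrarily small scale, which forces $f=0$. This contradicts $c'<f$.

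So $(y,s)$ is new. Its ball excludes $\theta$, and hence $s<|y-\theta|<c$.

\emph{Step 2: choosing the site.}
Among the new sites of scale at most $c$ whose balls contain $y$, let $(z,r)$ have the largest scale. If $2r>c$, then $G\le c<2r$. Otherwise consider the enlargement of $(z,r)$ to scale $2r$. It is backed in $P'$, and by maximality it is not new, so it is backed in $P$. By Lemma~\ref{lem:reach}, $\dist(y,F)\le8r$, so $c\le c'+8r$. This proves (i).

If $r\le\delta/4$, then $B(z,r)$ contains $x$ and has diameter at most $\delta/2$. So $c>|y-\theta|\ge\eta\ge\delta/2$, which proves (iii). If $r>\delta/4$, then $c\ge r>\eta/4$. In both cases $f>7\eta/30$, and (ii) follows from Lemma~\ref{lem:reach}.

\emph{Step 3: a large scale must be crowded.}
Let $r>\delta/4$. We have $f,g\ge c\ge r$. The ball $B(\theta,6r)$ contains both $B(z,r)$ and $\theta$, so it holds a quorum in $P$. Let $y_0$ be the point of $\Lambda_{8r}$ nearest to $\theta$. Then $|y_0-\theta|\le r/25$, so $(y_0,8r)$ is backed in $P$. But $y_0\notin F$, because $f\ge r$. Hence some site $(z_0,r/8)$ with $|z_0-y_0|\le16r$ is backed in $P$. By Lemma~\ref{lem:reach}, $|z_0-\theta|\ge f-3r/8\ge5r/8$. The ball $B(z_0,r/8)$ contains more than $m$ entries of $P$, and all of them have distance from $\theta$ in $[r/2,17r)$.
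\end{proof}

Part (ii) will make the gain small for residents who are almost certain to be well served. Part (iv) will keep a small lie from collecting a gain at each of unboundedly many scales.

\begin{lemma}\label{lem:gain}
There is a constant $C_1\ge1$, depending only on $d$, such that $\E G\le C_1J/m$ whenever $K\ge n/m$.
\end{lemma}
\begin{proof}
Condition on the lattices, and fix a site $(z,r)$ whose ball contains $x$ but not $\theta$. Let $\eta=|\theta-z|-r$. We first show that
\begin{equation}\label{eq:joint}
\Pr\big[(z,r)\text{ is new and (ii) holds}\big]\le\frac2m\,v(\eta/30).
\end{equation}
Let $T$ and $V$ be the sets of residents whose entries in $P$ lie in $B(z,r)$ and $B(\theta,\eta/30)$, respectively. These sets are disjoint, and $i\in V$. The site is new exactly when $T\cup\{i\}$ is a quorum and $T$ is not. This has probability $\varphi(|T|+1)-\varphi(|T|)\le1/m$.

If $|V|\ge2m$, then (ii) is impossible. Otherwise $v(\eta/30)=1-\varphi(|V|)\ge1/m$, and (ii) implies that $V\setminus\{i\}$ is not a quorum. The latter event is independent of the site being new. Its probability is at most $v(\eta/30)+1/m\le2v(\eta/30)$. This proves~\eqref{eq:joint}.

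We now sum over the possible sites in Lemma~\ref{lem:witness}, recalling that $g$ is independent of the quorums and lattices.

\emph{Scales $r\le\delta/4$.} At most $M$ sites of each scale have $x$ in their balls, and these scales sum to at most $\delta/2$. By (i), (iii), \eqref{eq:joint}, and~\eqref{eq:rescale}, their contribution to $\E G$ is at most
\[
8\cdot\frac\delta2\cdot M\cdot\frac2m\,v(\delta/60)\,w(\delta/2)\le\frac{480M}{m}\,J .
\]

\emph{Scales $r>\delta/4$.} Let $\omega$ be the surface measure of the unit sphere in $\R^d$, with $\omega=2$ when $d=1$. The lattice $\Lambda_r$ is uniformly shifted and has density $(A/r)^d$, so
\[
\E\sum_{\substack{z\in\Lambda_r\\ r<|\theta-z|\le r+\delta}}v\Big(\frac{|\theta-z|-r}{30}\Big)
=\Big(\frac Ar\Big)^d\int_0^\delta\omega\,(r+\eta)^{d-1}v(\eta/30)\,d\eta
\le\frac{\omega(5A)^d}{r}\int_0^\delta v(\eta/30)\,d\eta .
\]
List the crowded scales greater than $\delta/4$ as $r_1<r_2<\cdots$. By (i), (iv), and~\eqref{eq:joint}, their contribution to $\E G$ is at most
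\begin{equation}\label{eq:large}
\frac{16\,\omega(5A)^d}{m}\int_0^\delta v(\eta/30)\,d\eta\ \cdot\ \sum_t\Pr[g\ge r_t].
\end{equation}

Consider the annuli around $\theta$ with distance ranges $[r_j/2,17r_j)$, for $j=2,8,14,\dots$. They are disjoint from one another and from $B(\theta,\delta/4)$, and each contains more than $m$ residents other than $i$. The first $\lfloor(t-1)/6\rfloor$ of them lie at distance less than $r_t$ from $\theta$. Suppose that the $K$ residents defining $g$ avoid $B(\theta,\delta/4)$ and some of the annuli. The conditional probability that they avoid one more annulus is at most $(1-K/n)^m\le1/e$. Therefore
\[
\sum_t\Pr[g\ge r_t]\le w(\delta/4)\sum_{t\ge1}e^{-\lfloor(t-1)/6\rfloor}\le10\,w(\delta/4).
\]
Since $w(\delta/4)\le w(\eta/30)$ for $\eta\le\delta$, inequality~\eqref{eq:rescale} bounds~\eqref{eq:large} by $4800\,\omega(5A)^dJ/m$. We may take $C_1=480M+4800\,\omega(5A)^d$.
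\end{proof}

\begin{theorem}\label{thm:sp}
If $K\ge10AC_1n/m$, then \textsc{QuorumCenters} is strategyproof.
\end{theorem}
\begin{proof}
Resident $i$ is sampled with probability $\pi=K/n$. If she is truthful, she then pays nothing, so her expected cost is $(1-\pi)\E c$.

If she lies and is sampled, the centers are $x$, the set $F'$, and the reports of $K-1$ uniformly chosen other residents. Adding one more sampled resident can only lower her cost, so her conditional expected cost is at least $\E\min\{\delta,c'\}$. We have $c'\ge c-G$ and $\min\{\delta,c'\}\ge\min\{\delta,c\}-G$. Thus her expected cost for the lie is at least
\[
(1-\pi)\E c+\pi\,\E\min\{\delta,c\}-\E G .
\]
By Lemmas~\ref{lem:loss} and~\ref{lem:gain},
\[
\pi\,\E\min\{\delta,c\}\ge\frac{\pi J}{10A}\ge\frac{C_1J}{m}\ge\E G .\qedhere
\]
\end{proof}

\subsection{Fairness for Individuals and Groups}

It remains to choose the parameters.

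\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
L=\lceil(15/\varepsilon)^d\rceil,\qquad m=\lfloor n/(2Lk)\rfloor .
\]
If $m=0$, open every report. This is strategyproof, satisfies (b), and uses $n<2Lk$ centers. Otherwise $n/m\le4Lk$, and we set $K=\lceil10AC_1n/m\rceil$. If $K\ge n$, we again open every report, using at most $K$ centers.

In the remaining case we run \textsc{QuorumCenters}. It is anonymous by construction and strategyproof by Theorem~\ref{thm:sp}. By Lemma~\ref{lem:count}, it opens at most $K+(6M+1)n/m$ centers. Since $n/m\le4Lk$, this proves (a).

For (b), let $B(q,\rho)$ contain at least $n/k$ reports. By the usual volume bound for a maximal separated set, it is covered by at most $(1+14/\varepsilon)^d\le L$ balls of radius $\varepsilon\rho/7$ whose centers lie in $B(q,\rho)$. One of these balls contains at least $n/(Lk)\ge2m$ reports, so it holds a quorum in every outcome. By Lemma~\ref{lem:reach}, some point of $F$ is within $\varepsilon\rho$ of its center, and hence within $(1+\varepsilon)\rho$ of $q$. Taking $q=p_i$ and $\rho=NR(i)$ gives $(1+\varepsilon)$-fairness.
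\end{proof}

Kellerhals and Peters~\cite{KP} showed that $\alpha$-fairness implies $(1+\alpha)$-proportionality in every metric space. In fixed dimension, a standard cone argument removes the extra $1$ at the price of another constant factor in the number of centers.

\begin{corollary}\label{cor:core}
For all $d\ge1$ and $\varepsilon\in(0,1]$, there is an anonymous strategyproof mechanism in $\R^d$ whose output always has at most $5^dC(d,\varepsilon)\,k$ centers and is both $(1+\varepsilon)$-fair and $(1+\varepsilon)$-proportional.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $5^dk$ in place of $k$. Fairness is immediate. Now take a point $y$ and a group of at least $n/k$ residents. The unit sphere is covered by at most $5^d$ balls of radius $1/2$. So $\R^d$ is covered by at most $5^d$ cones with apex $y$ and angular diameter at most $60^\circ$.

One cone contains at least $n/(5^dk)$ members of the group. Let $j$ be the one of these farthest from $y$. By the law of cosines, $B(p_j,|p_j-y|)$ contains them all. By (b), $\dist(p_j,S)\le(1+\varepsilon)|p_j-y|$, as required.
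\end{proof}

\subsection{Lower Bounds}

We close with two simple lower bounds for comparison. A \emph{percentile mechanism}~\cite{SBS} fixes in advance a vector of ranks $(t_1,\dots,t_d)$ for each center. The $\ell$th coordinate of that center is the $t_\ell$th smallest $\ell$th coordinate among the reports.

\begin{proposition}\label{prop:percentile}
Let $k$ divide $n$. A percentile mechanism in $\R^d$ that is always $\alpha$-fair for some finite $\alpha$ has at least $k^d$ rank vectors.
\end{proposition}
\begin{proof}
Divide the ranks into $k$ consecutive blocks of size $n/k$, and fix $b\in\{1,\dots,k\}^d$. Choose $k$ points of $\{1,\dots,k\}^d$, including $b$, that take each value exactly once in each coordinate. Put $n/k$ residents at each point. All neighborhood radii are zero, so some center must be at $b$. For every $\ell$, the $\ell$th rank of this center lies in block $b_\ell$. Different choices of $b$ therefore require different rank vectors.
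\end{proof}

The second bound adapts the example of disjoint squares in~\cite{JKL} to Steiner points.

\begin{proposition}\label{prop:heptagon}
Let $d\ge2$, let $\alpha\le1.12$, and let $7$ divide $k$. There is a profile in $\R^d$ for which every $\alpha$-fair set has at least $9k/7$ centers.
\end{proposition}
\begin{proof}
Put one resident at each vertex of $3k/7$ widely separated regular heptagons with unit sides. Then $n/k=3$, and every neighborhood radius is $1$. Any four vertices of a heptagon include two that are three steps apart, at distance $\sin(3\pi/7)/\sin(\pi/7)>2.24$. So each center serves at most three residents, and each heptagon needs three centers.
\end{proof}

\section{Conclusion}

In Euclidean space of fixed dimension, a planner with $O(k)$ centers and the freedom to place them anywhere can give each resident a center within $1+\varepsilon$ times her neighborhood radius. The planner can do so in every outcome, while making an honest report optimal for each resident in expectation.

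Several questions remain. The most natural is whether some constant $\alpha$ can be achieved by a strategyproof mechanism with exactly $k$ centers in the plane. Our argument cannot give this, since the sample alone must be a large multiple of $k$.

A second question concerns randomness. Example~\ref{ex:grid} is deterministic and uses $O(k\log\Phi)$ centers on a grid of side $\Phi$. We do not know whether a deterministic mechanism can manage with $O(k)$.

Finally, our constant grows at least exponentially with $d$. It would be interesting to remove the dependence on dimension, or to treat arbitrary metric spaces with centers restricted to the reported locations.

\end{document}
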